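# When Does Feedback Replace Receiver Cooperation under a Sensing Constraint? Dueck's Broadcast Channel with Binary States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dueck's broadcast channel with independent Bernoulli-$p$ states is considered, where the transmitter sends two private messages and estimates the states from its feedback under Hamming distortion. The channel contains a noiseless common link. We treat its width $r$, one bit in the model of Ahmadipour, Wigger and Kobayashi, as a parameter. Without sensing, feedback yields the same sum-rate as full cooperation between the receivers. We ask whether this survives a sensing constraint, which forces the two noisy inputs to differ with some frequency $\beta\neq 1/2$. For $r\ge 6$ and $0<\beta<1$, the cooperative sum-rate is achievable if and only if $\beta\le(\sqrt5-1)/2$. Above this threshold no width suffices, and as $\beta\to1$ the achievable fraction of the cooperation gain tends to exactly one half. For $p>2/3$, we determine the sum-capacity-distortion function completely when $r\geq2$, and on an explicit interval starting at the minimum distortion when $r=1$.

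## I. Introduction

A transmitter that hears the echo of its own signal can use it to estimate its environment and to improve communication. Kobayashi, Caire and Kramer [3] modeled the echo as generalized feedback and found the capacity-distortion tradeoff for one receiver. Ahmadipour, Wigger and Kobayashi [1] studied the broadcast channel (BC), where feedback can also increase the rates. Their main non-degraded example is a state-dependent version of Dueck's BC [4], for which they evaluated a genie-aided outer bound and an inner bound based on the Shayevitz–Wigger scheme [5]. The example is taken up again in [2].

When the sensing constraint is inactive, the two sum-rate bounds of [1] meet at the rate of fully cooperating receivers. This happens although the echo reveals the states only partially. When the constraint is active, the bounds separate, and the ratio of their gains over the common link alone is unbounded near the minimum distortion. We know of no later work that closes this gap. For Gaussian BCs, perfect feedback approaches the cooperative rate at high signal-to-noise ratio [6], whereas noisy feedback can be useless [7]. Neither result applies here.

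The current paper asks whether a sensing constraint can prevent feedback from replacing cooperation. To separate an inherent loss from one caused by a narrow common link, we let the link carry $r$ bits. The answer depends on the direction in which sensing biases the input, and hence on the state probability $p$.

- For $p>2/3$, the cooperative sum-rate is achievable at all feasible distortions if $r\ge2$. In the original model $r=1$, it is achievable on an explicit interval of small distortions.
- For $1/2<p<2/3$ and $r\geq 6$, it is achievable until the bias reaches the golden-ratio value $(\sqrt5-1)/2$. Between this value and $1$ it is not achievable for any $r$, so the outer bound of [1] is not tight there. Near the minimum distortion, asymptotically half of the cooperation gain remains.

Our scheme gives the receivers additive shares of the channel input. It combines Wyner–Ziv coding [8], linear hashing in the manner of Körner and Marton [9], and a masking identity from secure computation [10], [11]. Our converse uses the auxiliary-receiver method that Gohari and Nair [12] applied to BCs without feedback; see also [13]. The new ingredients are a factorization of the feedback's ambiguity into independent flags and an auxiliary receiver that matches it at the threshold.

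Section II describes the model. Sections III and IV treat the regimes without and with a loss. Section V states the two bounds behind these results, and the longer proofs are in the appendices.

## II. System Model

Fix $p\in(0,1)$, $q=1-p$, and an integer $r\ge1$. The channel input is $(X_0,X_1,X_2)\in\{0,1\}^r\times\{0,1\}^2$. The states $S_1,S_2$ are Bernoulli-$p$ and the noise $N$ is Bernoulli-$\frac12$, all independent and i.i.d. over time. Let
$$Z_k=S_k(X_k\oplus N),\qquad k=1,2,$$
and write $S=(S_1,S_2)$, $Z=(Z_1,Z_2)$, $Y=(S,Z)$. Receiver $k$ observes $X_0$ and $Y_k=(S,Z_k)$. The feedback signal is $Z$. The case $r=1$ is the channel of [1, Sec. V-B]. We write pairs of bits as strings, set $\bar\beta=1-\beta$, and take logarithms to base 2.

A code of length $n$ has independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. The time-$i$ input is a function of $W=(W_1,W_2)$ and $Z^{i-1}$. Receiver $k$ decodes $W_k$ from $(X_0^n,Y_k^n)$. The transmitter estimates $S_1^n$ and $S_2^n$ from its inputs and $Z^n$.

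**Definition 1.** The *sum-capacity-distortion function* $C_r(D)$ is the supremum of $R_1+R_2$ over code sequences whose error probability vanishes and whose expected average Hamming distortion has limit superior at most $D$ for each state.

Since $X_1\oplus N$ is uniform, the law of $Y$ depends on the input only through
$$B=X_1\oplus X_2 .$$
If $S=11$, then $Z_1\oplus Z_2=B$. Given any other value of $S$, the pair $Z$ is independent of $B$. Thus, for $B$ Bernoulli-$\beta$,
$$I(B;Y)=p^2H_b(\beta).\tag{1}$$

**Lemma 1** ([1, Lemma 1 and Appendix B]). *For a given encoder let $\beta_n=\frac1n\sum_i\Pr[B_i=1]$. The smallest expected distortion for either state is $\bar\beta_nd_0+\beta_nd_1$, where*
$$d_0=\tfrac12\min\{p,\,q(1+q)\},\qquad d_1=\tfrac p2\big(q+\min\{p,q\}\big).$$

For $D\ge D_{\min}=\min\{d_0,d_1\}$, let $\beta_D$ be the point of $\{\beta\in[0,1]:\bar\beta d_0+\beta d_1\le D\}$ closest to $1/2$. There are three cases.

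- If $p\le1/2$ or $p=2/3$, then $d_0=d_1$ and $\beta_D=1/2$.
- If $p>2/3$, then $d_0<d_1$ and $\beta_D=\min\{\frac12,\frac{D-d_0}{d_1-d_0}\}$.
- If $1/2<p<2/3$, then $d_1<d_0$ and $\bar\beta_D=\min\{\frac12,\frac{D-d_1}{d_0-d_1}\}$.

**Remark 1.** In [1], the last two cases are separated at $p=q(1+q)$. The distortion formula of [1], quoted in Lemma 1, places the change at $p=2/3$.

The *cooperative bound* is
$$C_r(D)\le r+p^2H_b(\beta_D),\tag{2}$$
and we call $p^2H_b(\beta_D)$ the *cooperation gain*. For $r=1$, (2) is the sum-rate outer bound of [1]. We rederive it in Section V. With $b=\min\{\beta_D,\bar\beta_D\}>0$, the inner bound of [1] reads
$$C_1(D)\ge1+\max_{b\le\alpha\le1}\alpha p\big(H_b(b/\alpha)-q\big).\tag{3}$$
The bounds agree at $b=1/2$. For small $b$, the gain in (3) is linear in $b$, while the gain in (2) has order $b\log(1/b)$.

## III. Absence of Cooperation Loss

Let $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$. For $\beta\le1/2$ define
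$$\rho(\beta)=(2-p^2)H_b(\beta)-pq\,\bar\beta H_b(\beta/\bar\beta).$$

**Theorem 2.** *Let $D\ge D_{\min}$. Then*
$$C_r(D)=r+p^2H_b(\beta_D)$$
*in each of the following cases:*

1. *$\beta_D\le1/2$ and $r\ge\rho(\beta_D)$;*
2. *$1/2<\beta_D\le\gamma$ and $r\ge6$.*

*Proof:* See Appendix C.

**Corollary 3.** *Let $p>2/3$ and $D\geq D_{\min}$. Equality holds in (2) if $r\ge2$. For $r=1$, it holds whenever $\beta_D\le\beta_*$, where $\beta_*$ is the unique root of $\rho(\beta)=1$ in $(0,1/2)$. Moreover, $\beta_*>1/5$.*

*Proof:* Put $f(\beta)=\bar\beta H_b(\beta/\bar\beta)$. On $(0,1/2)$,
$$f'(\beta)=\log\frac{(1-2\beta)^2}{\beta\bar\beta}\le H_b'(\beta).$$
Hence $f\le H_b$, and $\rho$ increases strictly from $0$ to $2-p^2\in(1,2)$. Also $\partial\rho/\partial p=-2p(H_b-f)-f\le0$, and $\rho(1/5)<0.98$ at $p=2/3$. Now apply Theorem 2. ∎

### A. Example: $p=3/4$ and a One-Bit Link

This is the case evaluated numerically in [1]. Here $D=(5+\beta_D)/32$ for $5/32\le D\le11/64$, and $\beta_*\approx0.2337$. Corollary 3 thus gives $C_1(D)$ on the first 46% of this interval.

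| $\beta_D$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Inner bound (3) | 1.018 | 1.090 | 1.180 | 1.354 |
| $C_1(D)$ | 1.045 | 1.161 | 1.264 | 1.406 |

In particular, $C_1$ leaves $D_{\min}$ with infinite slope, whereas (3) has finite slope there.

## IV. Loss of the Cooperation Gain

The restriction $\beta_D\le\gamma$ in Theorem 2 is necessary, however wide the link is.

**Theorem 4.** *Let $1/2<p<2/3$ and $\gamma<\beta_D<1$. Then*
$$\sup_{r\ge1}\big(C_r(D)-r\big)<p^2H_b(\beta_D).$$

*Proof:* See Appendix D.

Since $\rho<2$, Theorems 2 and 4 give the following characterization.

**Corollary 5.** *Let $r\ge6$, $p\in(0,1)$ and $D>D_{\min}$. The cooperative bound (2) is tight if and only if $\beta_D\le(\sqrt5-1)/2$.*

Near the minimum distortion we can determine the size of the loss.

**Theorem 6.** *Let $1/2<p<2/3$. There is a constant $K$, depending only on $p$, such that for all $r\ge1$ and all $D$ with $\beta_D\ge5/6$,*
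$$\Big|C_r(D)-r-\frac{p^2}{2}H_b(\beta_D)\Big|\le K\bar\beta_D .$$
*Consequently, uniformly in $r$,*
$$\lim_{D\downarrow D_{\min}}\frac{C_r(D)-r}{p^2H_b(\beta_D)}=\frac12 .$$

*Proof:* See Appendix E.

**Remark 2.** The factor $1/2$ has a simple interpretation. Information is carried by rare inputs $B=0$. Cooperating receivers recognize such an input when $S=11$, which has probability $p^2$. The echo confirms this event only when $Z=11$, which has probability $p^2/2$.

### A. Example: $p=3/5$

Here $d_1=0.24$ and $d_0=0.28$, and the sensing constraint is active for $D<0.26$. The threshold is at $D_\gamma=0.24+0.04(1-\gamma)\approx0.2553$. For $0.24<D<D_\gamma$, the bound (2) is strict for every $r$, including $r=1$. For $D\ge D_\gamma$, it is attained with $r=6$.

## V. General Bounds

Both bounds in this section hold for all $p$ and $r$.

An *auxiliary receiver* is a finite random variable $J$, generated from $Y$ by a fixed channel, such that $Z$ is a function of $J$. For a random variable $U$ put
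$$\Delta_k(U)=H(J|U)-H(Y_k|U),$$
and write $\Delta_k(\emptyset)$ when $U$ is constant.

**Proposition 7.** *Fix an auxiliary receiver and a code sequence with vanishing error probability. For each $n$, let $B$ be Bernoulli-$\beta_n$. For $k=1,2$ there are a finite random variable $U_k$ satisfying the Markov chain $U_k-(B,Z)-(Y,J)$ and a function $V_k$ of $U_k$ such that*
$$R_1+R_2\le r+I(B;J)+\Gamma_1+\Gamma_2+o(1),\tag{4}$$
*where*
$$\Gamma_k=\Delta_k(U_k)-\tfrac12\Delta_k(V_k)-\tfrac12\Delta_k(\emptyset).$$

*Proof:* See Appendix A.

For $J=Y$ we have $\Delta_k(U)=H(Y|Y_k,U)$, so $\Gamma_k\le0$. Hence
$$R_1+R_2\le r+p^2H_b(\beta_n)+o(1),\tag{5}$$
which gives (2) by Lemma 1.

**Proposition 8.** *Let $U$ take values in $\mathbb F_2^m$, let $B=g(U)$, and let $Y$ be generated from $B$ by the channel. Let $V$ be finite with $V-(U,Z)-S$. Let $T_1,T_2\in\mathbb F_2^m$ be functions of $(U,V,Z)$ with $T_1\oplus T_2=U$. Put*
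$$c_0=\max_kI(V;U,Z|Y_k),\qquad c=\max_kH(T_k|V,Y_k).$$
*If $\alpha\in(0,1]$ satisfies $\alpha(H(U)+c_0)\le r$, then every sum-rate below*
$$r+\alpha\big(H(U)-c_0-2c\big)\tag{6}$$
*is achieved by a code sequence with $\beta_n\to\alpha\Pr[B=1]+1-\alpha$.*

*Proof:* See Appendix B.

## VI. Conclusion

On Dueck's BC with binary states, a sensing constraint can destroy the equivalence between feedback and receiver cooperation. With a link of at least six bits, the cooperative sum-rate is lost exactly when the forced bias lies strictly between $(\sqrt5-1)/2$ and $1$. In the original one-bit model, near the minimum distortion, the whole cooperation gain is achievable for $p>2/3$ and asymptotically half of it for $1/2<p<2/3$.

We have not determined the full rate region, the exact sum-rate above the threshold, or the smallest sufficient link width. In particular, $C_1(D)$ remains open for $\beta_*<\beta_D<1/2$ and for $1/2<\beta_D<1$.

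## Appendix A: Proof of Proposition 7

Generate $J^n$ memorylessly from $Y^n$, and put $\Delta_k^n(A)=H(J^n|A)-H(Y_k^n|A)$.

Since $J^{i-1}$ determines $Z^{i-1}$, the bit $B_i$ is a function of $(W,J^{i-1})$. Hence $H(J^n|W)=\sum_iH(J_i|B_i)=nH(J|B)$, and
$$I(W;X_0^n,J^n)\le nr+H(J^n|X_0^n)-nH(J|B).\tag{7}$$
For each $k$,
$$H(J^n|X_0^n)\le\Delta_k^n(X_0^n)+nH(Y_k)=\Delta_k^n(X_0^n)+nH(J)-n\Delta_k(\emptyset).\tag{8}$$
By Fano's inequality,
$$\begin{aligned}H(W|X_0^n,J^n)&\le\sum_k\big[H(W_k|X_0^n,J^n)-H(W_k|X_0^n,Y_k^n)\big]+o(n)\\&=\sum_k\big[\Delta_k^n(X_0^n,W_k)-\Delta_k^n(X_0^n)\big]+o(n).\end{aligned}\tag{9}$$
Add (7) and (9), and insert the average of (8) over $k$:
$$H(W)\le nr+nI(B;J)+\sum_k\Big[\Delta_k^n(X_0^n,W_k)-\tfrac12\Delta_k^n(X_0^n)-\tfrac n2\Delta_k(\emptyset)\Big]+o(n).$$

Telescoping $H(J^i,Y_{k,i+1}^n|A)$ over $i$ gives
$$\Delta_k^n(A)=\sum_i\big[H(J_i|A,J^{i-1},Y_{k,i+1}^n)-H(Y_{k,i}|A,J^{i-1},Y_{k,i+1}^n)\big].$$
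Let $\mathsf t$ be an independent uniform time index, identify $(B,Y,J)$ with its value at time $\mathsf t$, and set
$$V_k=(\mathsf t,X_0^n,J^{\mathsf t-1},Y_{k,\mathsf t+1}^n),\qquad U_k=(V_k,W_k).$$
This yields (4).

It remains to check the Markov chain. The joint law factors as
$$P(w)\prod_iP(z_i|b_i)\,P(s_i,j_i|b_i,z_i),$$
where $b_i$ and $x_{0,i}$ are functions of $(w,z^{i-1})$. Thus, given $(B_i,Z_i)$, the pair $(S_i,J_i)$ is independent of $W$, of $X_0^n$, and of all outputs at other times. Its conditional law does not depend on $i$. ∎

## Appendix B: Proof of Proposition 8

We may assume $H(U)>c_0+2c$, since otherwise the link alone suffices. Fix a small $\epsilon>0$. We use two standard facts about i.i.d. sequences $(U^n,Z^n,S^n)$.

- *Wyner–Ziv coding* [8, Sec. 11.3]. An encoder observing $(U^n,Z^n)$ can choose a sequence $V^n$ and a bin index of at most $n(c_0+\epsilon)$ bits with the following property. With probability tending to one, $V^n$ is jointly typical with $(U^n,Z^n,S^n)$ and is recovered from the index and $Y_k^n$, for both $k$.
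- *Leftover hashing* [14]. Let $\Lambda$ be an independent, uniformly random linear map with at most $n(H(U)-\epsilon)$ output bits. Then the total variation distance between $(\Lambda,\Lambda U^n)$ and $\Lambda$ paired with an independent uniform string tends to zero.

**Scheme.** Transmission takes place in blocks of length $\lceil n/\alpha\rceil$. The link bits belonging to a block are sent during the next block. Let
$$\ell_0=\lceil n(c+\epsilon)\rceil,\qquad \ell=\lfloor n(H(U)-c-3\epsilon)\rfloor .$$
Draw independent uniform linear maps $L_0:\mathbb F_2^{mn}\to\mathbb F_2^{\ell_0}$ and $L:\mathbb F_2^{mn}\to\mathbb F_2^{\ell}$, and a uniform string $M_0\in\mathbb F_2^{\ell_0}$. Reveal them to all terminals.

To send messages $M_1,M_2\in\mathbb F_2^\ell$, the transmitter draws $U^n$ from $P_U^n$ conditioned on
$$L_0U^n=M_0,\qquad LU^n=M_1\oplus M_2.\tag{10}$$
If this event has probability zero, $U^n$ is arbitrary. The transmitter sends $B_i=g(U_i)$ in the first $n$ positions and $B_i=1$ in the rest of the block.

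After observing $Z^n$, it chooses $V^n$ and computes $T_1^n,T_2^n$ symbol by symbol. On the link it sends
$$\text{the bin index of }V^n,\qquad L_0T_1^n,\qquad LT_1^n\oplus M_1.$$
For large $n$ these occupy at most $n(H(U)+c_0)\le nr/\alpha$ bits. The remaining link bits carry further message bits for either receiver.

Receiver $k$ first recovers $V^n$. It knows $L_0T_k^n$, because $L_0T_2^n=L_0T_1^n\oplus M_0$. It looks for the unique sequence with this hash value that is jointly typical with $(V^n,Y_k^n)$. Having found $T_k^n$, it computes
$$(LT_1^n\oplus M_1)\oplus LT_k^n=M_k,$$
where the case $k=2$ follows from (10).

**Analysis.** As in [15], we compare with a second experiment. There $U^n$ is i.i.d. and independent of $(L_0,L,M_1)$, and $(M_0,M_2)$ are defined by (10). By leftover hashing, the laws of $(L_0,L,M_0,M_1,M_2)$ in the two experiments have vanishing total variation distance. The conditional laws of all other variables agree, so it suffices to analyze the second experiment.

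In that experiment the Wyner–Ziv step succeeds with probability tending to one, and then $(T_k^n,V^n,Y_k^n)$ is typical. For a small enough typicality parameter, receiver $k$ has at most $2^{n(c+\epsilon/2)}$ candidates. The candidate list and $T_k^n$ are independent of $L_0$. A wrong candidate therefore has the correct hash value with probability at most $2^{-n\epsilon/2}$.

Count it as a further failure if the fraction of ones among $g(U_1),\dots,g(U_n)$ deviates from $\Pr[B=1]$ by more than $n^{-1/3}$. The total failure probability still vanishes. We can therefore fix the maps, $M_0$, the codebook and the encoder's random seed so that it vanishes for a deterministic code.

Let the number of blocks grow slowly enough that the overall failure probability vanishes. The one extra block at the end is then negligible, and $\beta_n$ has the stated limit. Each block conveys at least $2\ell+r\lceil n/\alpha\rceil-n(H(U)+c_0)$ message bits. Letting $n\to\infty$ and then $\epsilon\to0$ gives (6). ∎

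## Appendix C: Proof of Theorem 2

The converse is (2). Write $\beta=\beta_D$. The case $\beta=0$ is trivial, so let $0<\beta\le\gamma$. We apply Proposition 8 with $\alpha=1$.

### A. Three Independent Flags

If $S=11$, then $B=Z_1\oplus Z_2$. If $S\ne11$, this equality has conditional probability $\bar\beta$ when $Z=00$, and $\beta$ when $Z\in\{01,10\}$. We factor these probabilities. Set
$$(\pi,x_0,x_1)=\begin{cases}(\bar\beta,\ 1,\ \beta/\bar\beta),&\beta\le1/2,\\(\beta^2/\bar\beta,\ \bar\beta/\beta,\ 1),&1/2<\beta\le\gamma.\end{cases}$$
Then $\pi x_0^2=\bar\beta$ and $\pi x_0x_1=\beta$. All three numbers lie in $[0,1]$; this is where $\beta\le\gamma$ is used.

Given $Y$, generate bits $F=(F_0,F_1,F_2)$ as follows. If $S=11$, all three equal 1. Otherwise they are independent, with
$$\Pr[F_0=1|Y]=\pi,\qquad\Pr[F_k=1|Y]=x_{Z_k},\quad k=1,2.$$
Put $A_k=F_0F_k$. By the factorization, we obtain the correct joint law of $(B,Y)$ by setting
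$$B=1\oplus Z_1\oplus Z_2\oplus A_1A_2.\tag{11}$$

Moreover,
$$F-(B,Z)-S\tag{12}$$
is a Markov chain. Indeed, $(B,Z)$ determines the product $A_1A_2=F_0F_1F_2$. If the product is 1, then $F=111$. If it is 0, then $S\ne11$, and the conditional law of $F$ depends only on $Z$.

### B. Shares for $\beta\le1/2$

Here $x_0=1$. Thus $F_k=0$ requires $Z_k=1$ and $S\ne11$, and $F_1,F_2$ are never both zero. Hence $A_1A_2=F_0\oplus A_1\oplus A_2$. Choose
$$U=B,\quad V=F_0,\quad T_1=1\oplus F_0\oplus Z_1\oplus A_1,\quad T_2=Z_2\oplus A_2.$$
Then $T_1\oplus T_2=U$ by (11), and $V-(U,Z)-S$ by (12). We have $A_k=F_0$ if $Z_k=0$, and $A_k=A_1A_2$ if $Z_k=1$. By (11), each $T_k$ is therefore a function of $(U,V,Z)$.

### C. Shares for $1/2<\beta\le\gamma$

We mask the product in (11) as in [10]. Suppose that $B=E_1\oplus E_2\oplus A_1A_2$ for some bits $E_k,A_k$. Let $G_1,G_2$ be fresh independent uniform bits, and define
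$$\begin{aligned}T_1&=(A_1\oplus G_1,\ 0,\ E_1\oplus A_1G_2\oplus G_1G_2),\\T_2&=(0,\ A_2\oplus G_2,\ E_2\oplus A_2G_1).\end{aligned}\tag{13}$$
Their sum is
$$U=(U',\,U'',\,B\oplus U'U''),\qquad U'=A_1\oplus G_1,\quad U''=A_2\oplus G_2.$$
The pair $(U',U'')$ is uniform and independent of all variables defined before $G_1,G_2$. Hence $B$ is a function of $U$, the chain $U-B-Y$ holds, and $H(U)=2+H(B)$.

Apply this with $E_1=1\oplus Z_1$ and $E_2=Z_2$, and take $V=(F_0,G_1,G_2)$. Since $(U,V)$ determines $A_1$ and $A_2$, each $T_k$ is a function of $(U,V,Z)$. Since $V$ is a function of $(F,U',U'')$, (12) gives $V-(U,Z)-S$.

### D. Rates

In both constructions, $V$ is independent of $Z$ given $S$. Thus $H(V|Y_k)=H(V|Y)$, and
$$c_0=I(V;U|Y).$$
Given $(V,Y_k)$, the share $T_k$ is in one-to-one correspondence with $A_k$. Given $(V,Y)$, the bits $A_1,A_2$ are independent, and the law of $A_k$ depends only on $(V,Y_k)$. By symmetry,
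$$2c=H(T_1,T_2|V,Y)=H(U|V,Y).$$
The last equality holds because $U$ and $(T_1,T_2)$ determine each other given $(V,Z)$. It follows that
$$H(U)-c_0-2c=I(U;Y)=I(B;Y)=p^2H_b(\beta).$$

The required link width is
$$H(U)+c_0=2H(U)-p^2H_b(\beta)-2c.$$
For $\beta\le1/2$, the bit $A_1$ is random given $(V,Y_1)$ only when $S=10$, $Z_1=1$ and $F_0=1$. So $c=\frac{pq}2\bar\beta H_b(\beta/\bar\beta)$, and the width is $\rho(\beta)$. For $\beta>1/2$, the width is at most $2H(U)\le6$. Proposition 8 and Lemma 1 complete the proof. ∎

## Appendix D: Proof of Theorem 4

### A. The Auxiliary Receiver

Let $B$ be Bernoulli-$\beta$ with $0<\beta<1$, and fix $\theta\in(0,1]$. Let $J=Y$, except that the value $(S,Z)=(11,00)$ is replaced by $(00,00)$ with probability $\theta$. A replacement has overall probability
$$\lambda=\theta p^2\bar\beta/2,$$
and it occurs only when $B=0$.

Define
$$\varphi(x,y)=(x+y)H_b\Big(\frac x{x+y}\Big),\qquad x,y\ge0,$$
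with $\varphi(0,0)=0$. This function is symmetric, concave, homogeneous of degree one, and nondecreasing in each argument. We have $H(Y|J)=\varphi(q^2,\lambda)$ and $H(Y|J,B)=\varphi(q^2\bar\beta,\lambda)$. By (1),
$$I(B;J)=p^2H_b(\beta)-\varphi(q^2,\lambda)+\varphi(q^2\bar\beta,\lambda).\tag{14}$$

By symmetry it suffices to bound $\Gamma_1$. For any $U$ with $U-(B,Z)-(Y,J)$, let $P,P',Q,Q'$ be the conditional laws of $U$ given
$$(S,Z)=(11,00),\quad(11,01),\quad(01,00),\quad(01,01),$$
respectively.

Given $Y$ with $S\ne11$, the bit $B$ is Bernoulli-$\beta$. The Markov chain therefore shows that $Q$ is also the law of $U$ given $(S,Z)=(00,00)$. It also gives $P'=P_{U|B=1,Z=01}$, and so
$$Q'=\beta P'+\bar\beta P_{U|B=0,Z=01}\ \ge\ \beta P'.\tag{15}$$
Since $J$ determines $Y$ unless $J=(00,00)$,
$$H(Y|J,U)=\sum_u\varphi\big(q^2Q(u),\lambda P(u)\big).\tag{16}$$
Finally, expanding $H(Y,J|U)$ in two ways gives
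$$\Delta_1(U)=H(J|Y)+H(Z_2|Y_1,U)-H(Y|J,U).\tag{17}$$

### B. Bounding $\Gamma_1$

Take $U=U_1$. By (17), $\Delta_1(U)-\Delta_1(\emptyset)=I(U;Y|J)-I(U;Z_2|Y_1)$, and the same identity holds for $V_1$. As $V_1$ is a function of $U$,
$$\Gamma_1\le I(U;Y|J)-\tfrac12I(U;Z_2|Y_1).\tag{18}$$

Let $\tilde P=\min\{P,Q/\beta\}$ and $\delta=1-\sum_u\tilde P(u)$. By monotonicity and homogeneity, each term of (16) is at least $\tilde P(u)\varphi(q^2\beta,\lambda)$. Hence
$$I(U;Y|J)\le\varphi(q^2,\lambda)-(1-\delta)\varphi(q^2\beta,\lambda).\tag{19}$$

Let $\tau$ be the total variation distance between $P$ and $P'$, and $\tau'$ that between $Q$ and $Q'$. By (15),
$$\delta=\sum_u\big(P(u)-Q(u)/\beta\big)^+\le\tau+\tau'/\beta.$$
The event $\{S=11,Z_1=0\}$ has probability $p^2/2$, and on it $Z_2$ is Bernoulli-$\beta$. The event $\{S=01\}$ has probability $pq$, and on it $Z_2$ is uniform. Pinsker's inequality on these two events gives
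$$I(U;Z_2|Y_1)\ge p^2\beta\bar\beta\,\tau^2+\tfrac{pq}2\,\tau'^2.$$
By the Cauchy–Schwarz inequality,
$$\delta^2\le\kappa\,I(U;Z_2|Y_1),\qquad\kappa=\frac1{p^2\beta\bar\beta}+\frac2{pq\beta^2}.\tag{20}$$
Insert (19) and (20) into (18) and maximize over $\delta$:
$$\Gamma_1\le\varphi(q^2,\lambda)-\varphi(q^2\beta,\lambda)+\tfrac\kappa2\varphi(q^2\beta,\lambda)^2.$$

### C. The Threshold

The same bound holds for $\Gamma_2$. Together with (4) and (14), it gives, whenever $0<\beta_n<1$,
$$R_1+R_2\le r+p^2H_b(\beta_n)-g_\theta(\beta_n)+o(1),\tag{21}$$
where
$$g_\theta(\beta)=2\varphi(q^2\beta,\lambda)-\varphi(q^2,\lambda)-\varphi(q^2\bar\beta,\lambda)-\kappa\,\varphi(q^2\beta,\lambda)^2.$$
For fixed $x>0$ we have $\varphi(x,\lambda)=\lambda\log(ex/\lambda)+O(\lambda^2)$. So, for fixed $\beta$ and $\theta\to0$,
$$g_\theta(\beta)=\lambda\log\frac{\beta^2}{1-\beta}+O(\lambda^2\log^2\lambda).$$

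Since $\beta_D>\gamma$, we can fix $\theta$ with $g_\theta(\beta_D)>0$. By continuity there is $\epsilon\in(0,\bar\beta_D)$ such that $g_\theta\ge\epsilon$ on $[\beta_D,\beta_D+\epsilon]$.

Consider a code sequence meeting the distortion constraint. By Lemma 1, $\beta_n$ converges along a subsequence to some $\beta'\in[\beta_D,1]$. If $\beta'\le\beta_D+\epsilon$, then (21) gives
$$R_1+R_2-r\le p^2H_b(\beta_D)-\epsilon.$$
Otherwise (5) gives
$$R_1+R_2-r\le p^2H_b(\beta_D+\epsilon).$$
Both bounds are smaller than $p^2H_b(\beta_D)$ and independent of $r$. ∎

## Appendix E: Proof of Theorem 6

The case $\beta_D=1$ follows from (2). All constants below depend only on $p$. We use $H_b(x)=x\log(1/x)+O(x)$ on $[0,1]$.

### A. Proof of the Upper Bound

Use the auxiliary receiver and notation of Appendix D-A with $\theta=1$. Put $\mu=2q^2/p^2$ and $a(u)=\bar\beta P(u)$. The bit $Z_2$ is random given $Y_1$ only if $S\in\{01,11\}$. So (16) and (17) give
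$$\Delta_1(U)=H(J|Y)+pq+\Psi(U)-\Phi(U)+\Xi(U),$$
where, omitting the argument $u$,
$$\begin{aligned}\Psi(U)&=\tfrac{p^2}2H(Z_2|U,S=11,Z_1=1),\\\Phi(U)&=pq\,I(U;Z_2|S=01)=\tfrac{pq}2\sum_u\big[Q+Q'-\varphi(Q,Q')\big],\\\Xi(U)&=\tfrac{p^2}2\sum_u\big[\varphi(a,\beta P')-\varphi(a,\mu Q)\big].\end{aligned}$$

We claim that every $U$ with $U-(B,Z)-(Y,J)$ satisfies
$$|\Xi(U)|\le\tfrac13\Phi(U)+K_1\bar\beta.\tag{22}$$

Two elementary inequalities are needed. First, $0\le\partial_x\varphi(a,x)=\log(1+a/x)\le(a/x)\log e$, so for $\nu>0$,
$$|\varphi(a,\nu x)-\varphi(a,x)|\le a|\log\nu|.\tag{23}$$
Second, let $\eta>0$ and $K_\eta=-\log(1-2^{-\eta})$. Gibbs' inequality gives $\varphi(a,y)\le K_\eta a+\eta y$. The function $\varphi(a,\cdot)$ is concave and vanishes at zero, so it is subadditive. Thus
$$\varphi(a,x+y)\le\varphi(a,x)+K_\eta a+\eta y.\tag{24}$$

Let $w=(Q-2Q')^++(Q'-2Q)^+$. From (15), (23), (24) and $x\le2y+(x-2y)^+$ we obtain
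$$\begin{aligned}|\varphi(a,\mu Q)-\varphi(a,Q)|&\le a|\log\mu|,\\|\varphi(a,Q)-\varphi(a,Q')|&\le(1+K_\eta)a+\eta w,\\|\varphi(a,Q')-\varphi(a,\beta P')|&\le K_\eta a+\eta(Q'-\beta P').\end{aligned}$$
Both $a$ and $Q'-\beta P'$ sum to $\bar\beta$. Therefore
$$|\Xi(U)|\le\tfrac{p^2}2\Big[(|\log\mu|+1+2K_\eta+\eta)\bar\beta+\eta\sum_uw\Big].$$
Where $w>0$, the smaller of $Q,Q'$ is less than a third of their sum. Since $w\le Q+Q'$, we get
$$Q+Q'-\varphi(Q,Q')\ge\big(1-H_b(1/3)\big)w.$$
Choosing $\eta=q(1-H_b(1/3))/(3p)$ proves (22).

Apply (22) to $U_1$, to $V_1$ and to a constant. Conditioning gives $\Psi(U_1)\le\Psi(V_1)\le\Psi(\emptyset)$ and $0=\Phi(\emptyset)\le\Phi(V_1)\le\Phi(U_1)$. Hence
$$\Gamma_1\le-\tfrac23\Phi(U_1)+\tfrac23\Phi(V_1)+2K_1\bar\beta\le2K_1\bar\beta,$$
and likewise for $\Gamma_2$.

In (14) we now have $\varphi(q^2,\lambda)\ge\frac{p^2}2\bar\beta\log(\mu/\bar\beta)$ and $\varphi(q^2\bar\beta,\lambda)=\bar\beta\varphi(q^2,p^2/2)$. Thus $I(B;J)\le\frac{p^2}2H_b(\beta)+O(\bar\beta)$, and (4) gives
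$$R_1+R_2\le r+\tfrac{p^2}2H_b(\beta_n)+K_2\bar\beta_n+o(1)$$
with $K_2\geq0$. By (5), this also holds if $\beta_n=1$. The right-hand side decreases in $\beta_n$ on $[1/2,1]$, and $\liminf\beta_n\ge\beta_D$ by Lemma 1. The upper bound follows.

### B. Proof of the Lower Bound

Apply Proposition 8 with $\alpha=1/6$ and $\Pr[B=0]=\xi$, where $\xi=6\bar\beta_D\le1$. Then $\beta_n\to\beta_D$.

Let $A_0$ be the indicator of $\{B=0,\ Z\ne11\}$, an event of probability $(1-p^2/2)\xi$. Since $Z=11$ implies $B=0$,
$$B=1\oplus A_0\oplus Z_1Z_2.$$
Use (13) with $E_1=1\oplus A_0$, $E_2=0$ and $A_k=Z_k$ for $k=1,2$. Take $V=(A_0,G_1,G_2)$.

Then $V$ is a function of $(U,Z)$, and $T_k$ is a function of $(V,Z_k)$. Consequently,
$$c=0,\qquad c_0\le H(V)=2+H_b\big((1-p^2/2)\xi\big),\qquad H(U)=2+H_b(\xi).$$
In particular $\alpha(H(U)+c_0)\le1\le r$. Proposition 8 and Lemma 1 yield
$$C_r(D)-r\ge\tfrac16\Big[H_b(\xi)-H_b\big((1-p^2/2)\xi\big)\Big]=\tfrac{p^2}2H_b(\beta_D)+O(\bar\beta_D).$$

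Finally, $\bar\beta_D/H_b(\beta_D)\to0$ as $D\downarrow D_{\min}$, which gives the stated limit. ∎
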